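# Compressed Sensing on bounded-degree networks with oblivious matrices: the optimal trade-off between measurements and local search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree-based pursuit saves computation by searching only $d$ steps beyond the indices it has already selected. This paper determines what such locality costs in measurements. The signal is concentrated on a connected set of $K$ vertices in an $N$-vertex network of maximum degree $\Delta$, and may vanish on parts of that set. The measurement matrix is *oblivious*, meaning that it is drawn without knowledge of the network.

For $2\le d\le\min(K,\log_\Delta N)$, we give an algorithm that uses $O(K\log N\cdot(\log d)/d)$ measurements and inspects $O(K\Delta^d\log d)$ vertices. For each fixed signal, with probability $0.9$, its $\ell_2$ error is within a constant factor of the best model error, up to an additive precision term. We prove a matching lower bound for all oblivious matrices, even on trees, when $K/d$ exceeds a constant and $K\Delta^{d+2}\le N^{1-\varepsilon}$. In particular, for fixed $\Delta$ and in this range, inspecting $KN^{\gamma}$ vertices for a fixed $\gamma>0$ calls for $\Theta(K\log\log N)$ measurements, whereas $O(K)$ suffice when the whole network is read.

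**Keywords:** Compressed Sensing; Sparse-tree prior; Graph sparsity; Sublinear-time algorithm; Lower bound

## 1. Introduction

A tree prior can reduce both the number of measurements and the work of reconstruction. The Tree-based Orthogonal Matching Pursuit (TOMP) of Bui, La and Do [1,2] aims at both gains. It accesses the tree through arrays of parents and children, and examines only the nodes within $d$ levels of its current selection. One motivating example in [1] is pooled testing for a disease that spreads through a population. There, the pools may have to be fixed before any contacts are known, and each list of contacts takes effort to obtain.

It is observed in [1] that $d$ balances cost against robustness, but the recovery condition given there does not involve $d$. Other work covers the two extremes. A decoder that ignores the structure needs about $K\log(N/K)$ measurements [5,6]. A decoder that reads all of it needs only $O(K)$, for bounded degree and $K\ge\log N$ [3,4]. This paper determines the trade-off between them, for matrices drawn independently of the network.

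There are three contributions.

1. We give an algorithm for every network of maximum degree $\Delta$, with unknown sources and no decay assumption on the signal. For $2\le d\le\min(K,\log_\Delta N)$ it uses
$$M=O\!\left(K\log N\cdot\frac{\log d}{d}\right)$$
measurements and reads $O(K\Delta^d\log d)$ neighbor lists. Its running time is $K^2\Delta^{2d}$ times a polylogarithm of $N$ and the inverse precision. The guarantee holds for each fixed signal with probability $0.9$ (Theorem 6.6).
2. We prove that no oblivious matrix and no decoder reading $K\Delta^d$ lists can use fewer measurements, up to a constant factor. This requires that $K/d$ exceed a constant and that $K\Delta^{d+2}\le N^{1-\varepsilon}$ (Theorem 6.7).
3. Under the same conditions, an i.i.d. Gaussian matrix needs $\Omega(K\log N)$ rows. With that matrix and local search, the prior does not improve the order of $M$ in the worst case.

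Section 2 reviews earlier work, and Section 3 defines the model. The algorithm is given in Section 4 and its fitting step in Section 5. Section 6 contains the proofs. Sections 7 and 8 discuss the scope of the results and conclude.

## 2. Background

### 2.1. Sparse inverse problem and Compressed Sensing

We observe $b=Ax$, where $x\in\mathbb R^N$ and $A$ is an $M\times N$ matrix. The goal is an estimate whose error is comparable to the distance from $x$ to a given sparse model.

Throughout, $\|\cdot\|$ is the Euclidean norm, and $x_S$ is $x$ with the entries outside $S$ set to zero. The notation $\lesssim$ hides absolute constants unless stated otherwise. We assume that $N$ is sufficiently large. Running times count arithmetic operations, with random access to the stored matrix.

### 2.2. Existing sparse reconstruction algorithms

For unstructured $K$-sparse approximation, $O(K\log(N/K))$ measurements and $K\log^{O(1)}N$ time suffice to come within a constant factor of the best error, with probability $3/4$ [5]. This number of measurements is optimal [6]. Individual large coordinates can also be located in sublinear time with high probability [7].

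### 2.3. Model-based reconstruction algorithms

Baraniuk et al. [3] recover tree-sparse signals from $O(K)$ measurements. Connected supports in general graphs were studied by Huang, Zhang and Metaxas [16]. For bounded degree and $g$ components, Hegde, Indyk and Schmidt [4] achieve $O(K+g\log N)$ measurements using prize-collecting Steiner trees. These decoders process all $N$ coordinates.

Sublinear-time methods exist for particular structures. Indyk and Price [8] treat a known tree with a model in which parents dominate their children. Cevher et al. [9] treat block sparsity with adaptive Fourier samples. I know of no published sublinear-time method with a comparable error guarantee that uses $o(K\log(N/K))$ measurements on all bounded-degree graphs.

Several ingredients below have earlier sources.

- Sampling at geometric rates comes from streaming algorithms [10,11]. A related extra logarithm occurs in $\ell_2$ sampling [17].
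- The fitting step is a variant of the method of [4].
- The reuse of measurements combines an auxiliary run, as in [12], with added noise, as in adaptive data analysis [13].
- The lower bound starts from the reduction to a Gaussian channel in [6].

## 3. The sparse-tree model on a network

### 3.1. The model

Let $G$ be a graph on $\{1,\dots,N\}$ with maximum degree at most $\Delta$, where $\Delta\ge3$. Write $\operatorname{comp}(S)$ for the number of connected components induced by $S$.

**Definition 3.1** (*Model error*).
$$\sigma_{K,g}(x)=\min\{\|x-x_S\|:\ |S|\le K,\ \operatorname{comp}(S)\le g\}.$$

Thus $x$ is compared with signals supported on $g$ unknown trees inside $G$. As in [3,4], entries within these trees may be zero.

**Definition 3.2** (*Oblivious scheme*). An oblivious scheme consists of a random matrix $A$, whose distribution depends on neither $G$ nor $x$, and a decoder. The decoder knows $A$ and $Ax$. It learns about $G$ through *probes*, each of which returns the neighbors of one chosen vertex. The scheme is *$(C_0,\eta)$-accurate* if, for every $G$ and $x$, with probability at least $2/3$,
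$$\|x-\hat x\|\le C_0\big(\sigma_{K,g}(x)+\eta\|x\|\big).\tag{1}$$

### 3.2. Examples

In an outbreak, $G$ is the contact network and $S$ is the set of infected people. Carriers who produce no measurable response give zero entries inside $S$.

For a wavelet expansion, $G$ is the coefficient tree. Taking $G$ to be a pixel grid gives clustered supports in images. One oblivious matrix serves all of these cases.

### 3.3. Pieces

Fix an integer $d\ge2$. A *piece* is the vertex set of a walk with at most $d$ vertices. If $\Delta^d\le N$, there are at most $N(\Delta+1)^d\le N^3$ pieces. Define
$$\operatorname{cost}(S)=|S|+d\operatorname{comp}(S).$$
Walk around a spanning tree of each component of $S$ and cut the walk into segments of $d$ vertices. This covers $S$ by at most
$$2|S|/d+\operatorname{comp}(S)\le 2\operatorname{cost}(S)/d\tag{2}$$
pieces. When $g\le K/d$, every set in Definition 3.1 is therefore covered by
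$$P=\lceil 3K/d\rceil$$
pieces.

## 4. Seeded tree pursuit algorithm

Once one vertex of a piece is known, a search of depth $d-1$ reaches the rest. The algorithm therefore needs to identify only one *seed* per piece directly from the measurements. Since the energy of a piece may be shared by anywhere from $1$ to $d$ vertices, seeds are sought at several sampling rates.

Let $c_1,c_2,c_3$ be sufficiently large absolute constants, chosen in that order. Put
$$J=\lceil\log_2d\rceil,\qquad R=\lceil\log_2(20N/\eta)\rceil,\qquad m=\lceil c_3P\ln N\rceil.$$
Give each vertex an independent height $h(v)\in\{0,\dots,J\}$ with $\Pr(h(v)\ge i)=2^{-i}$. For $0\le i\le J$, *channel $i$* carries the vector
$$y^i_v=2^{i/2}x_v\mathbf 1\{h(v)\ge i\}.\tag{3}$$
In particular, $y^0=x$. The measurements are
$$\Phi y^i,\qquad \Psi^iy^i,\qquad Hy^i\qquad(0\le i\le J).\tag{4}$$

The matrices $\Phi,\Psi^0,\dots,\Psi^J$ are $m\times N$ with independent $\mathcal N(0,1/m)$ entries, and $\psi^i_v$ denotes column $v$ of $\Psi^i$. The matrix $H$ is the sketch of Theorem 6.1 with $s=\lceil c_1^2P\rceil$. All these objects are mutually independent, and none depends on $G$.

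**Algorithm 4.1** (*Seeded tree pursuit*).

INPUT

- The measurements (4) and probe access to $G$.
- The parameters $K,d,\eta$.

OUTPUT

- A sparse estimate $\hat x$.

PROCEDURE

1. Set $\Lambda_0=\varnothing$ and
$$\theta_k=2^{-k}\cdot4\sqrt d\,\|\Phi x\|,\qquad \tau_k=c_1\sqrt P\,\theta_k.$$
Draw independent vectors $\zeta^i_k\sim\mathcal N(0,I_m/m)$ for $0\le i\le J$ and $1\le k\le R$.

2. For $k=1,\dots,R$:

   (a) Form the *candidate set* $\mathcal C_k$ of vertices within distance $d-1$ of $\Lambda_{k-1}$.

   (b) In each channel, compute $\tilde y^i=\operatorname{Fit}(\Phi y^i,\mathcal C_k)$ as in Section 5. Obtain $\hat y^i$ by deleting its entries of magnitude below $\theta_k/\sqrt d$. Set
   $$\Lambda'_k=\Lambda_{k-1}\cup\bigcup_i\operatorname{supp}\hat y^i.$$

   (c) Write $w^i_k=y^i-\hat y^i$. By linearity, compute $Hw^i_k$ and the perturbed residual
   $$r^i_k=\Psi^iw^i_k+\sum_{l=k}^R\tau_l\zeta^i_l.\tag{5}$$

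   (d) In each channel, decode $Hw^i_k$ to obtain a list of *finalists*. A finalist $v\notin\Lambda'_k$ *passes* if
   $$|\langle\psi^i_v,r^i_k\rangle|\ge\theta_k/2.\tag{6}$$

   (e) Let $\Lambda_k$ consist of $\Lambda'_k$ and all passing vertices. If $|\Lambda_k|>c_2K(J+1)$, discard this iteration and leave the loop.

3. Return $\hat x=\operatorname{Fit}(\Phi x,\mathcal C)$, where $\mathcal C$ consists of the vertices within distance $d-1$ of the last retained set $\Lambda_k$.

The decoder adds the noise in (5) deliberately. It is what allows the analysis to reuse the same measurements in every iteration.

## 5. Implementation details

The routine $\operatorname{Fit}(b,\mathcal C)$ starts from $u=0$. For $\rho=\|b\|,\|b\|/2,\dots,2^{-R}\|b\|$, it performs the following steps.

1. Compute $z=(u+\Phi^{T}(b-\Phi u))_{\mathcal C}$ and set $\mu=8\rho^2/(Pd)$.
2. Give each edge of the graph induced on $\mathcal C$ the cost $\mu$. Join an artificial root to every vertex of $\mathcal C$ at cost $(d+1)\mu$. Give vertex $v$ the penalty $z_v^2$.
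3. Run the algorithm of Theorem 6.2, and let $U\subseteq\mathcal C$ be the set spanned by its tree. If $\operatorname{cost}(U)>9Pd$, leave the loop. Otherwise set $u=z_U$.

The routine returns the iterate with the smallest value of $\|b-\Phi u\|$, the initial zero vector included. By (2), every iterate is supported on at most $18P$ pieces.

The cheapest tree spanning exactly the root and a set $U$ costs $\mu\operatorname{cost}(U)$.

## 6. Analysis

Section 6.1 proves the reconstruction guarantee. Section 6.2 shows that its dependence on $d$ is optimal, and Section 6.3 bounds the running time.

### 6.1. Reconstruction guarantee

We recall two published results.

**Theorem 6.1** (*Larsen, Nelson, Nguyen and Thorup [7]*). *For every $s\ge1$ there is a random matrix $H$ with $O(s\log N)$ rows and a decoder with running time $s\log^{O(1)}N$. Given $Hw$, the decoder returns $O(s)$ indices. For each fixed $w\neq0$, with probability at least $1-N^{-3}$, they include every $v$ with $|w_v|\ge\|w\|/\sqrt s$.*

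**Theorem 6.2** (*Goemans and Williamson [14]; see [4,15] for this form*). *Consider a rooted graph on $n$ vertices with nonnegative edge costs and vertex penalties. For a tree $F$ containing the root, let $c(F)$ be its cost and $p(F)$ the total penalty of the vertices it omits. In $O(n^2\log n)$ time one can find such a tree satisfying*
$$c(F)+2p(F)\le2\min_{F'}\big(c(F')+p(F')\big).$$

We also use the standard restricted isometry bound for Gaussian matrices on a union of subspaces [3]. If $\Delta^d\le N$, unions of at most $20P$ pieces give $N^{O(P)}$ coordinate subspaces, each of dimension at most $20Pd\lesssim P\log N$. For large $c_3$, with probability at least $1-N^{-3}$,
$$\big|\|\Phi u\|^2-\|u\|^2\big|\le\|u\|^2/40\quad\text{for all $u$ supported on at most $20P$ pieces}.\tag{7}$$
The same holds for each $\Psi^i$.

**Lemma 6.3** (*Local fitting*). *Assume (7). Let $W\subseteq\mathcal C$ be a union of at most $P$ pieces, let $y'$ be supported on $W$, and let $b=\Phi y'+e$. Then*
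$$\|\operatorname{Fit}(b,\mathcal C)-y'\|\lesssim\|e\|+2^{-R}\|b\|.$$

**Proof.** By (7) and the rule for choosing the output, it suffices to find one iterate with this error. If $\|e\|\ge\|b\|/4$, then $\|y'\|\lesssim\|e\|$, and the zero vector qualifies. Assume the contrary.

Consider a step in which
$$\|u-y'\|/40+2\|e\|\le\rho.\tag{8}$$
The first step satisfies this condition. Write $z=y'+n$, where
$$n=\big((\Phi^T\Phi-I)(y'-u)+\Phi^Te\big)_{\mathcal C}.$$
By (7) and (8), $\|n_B\|\le\rho$ for every union $B$ of at most $P$ pieces. Hence (2) gives
$$\|n_U\|^2\le\Big(1+\frac{2\operatorname{cost}(U)}{Pd}\Big)\rho^2.$$

Apply Theorem 6.2, comparing with the cheapest tree on the root and $W$. We have $\operatorname{cost}(W)\le2Pd$, and $z=n$ outside $W$. After cancelling the penalties outside $U\cup W$,
$$\mu\operatorname{cost}(U)+2\|z_{W\setminus U}\|^2\le32\rho^2+2\|n_U\|^2\le34\rho^2+\tfrac\mu2\operatorname{cost}(U).$$
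Thus $\operatorname{cost}(U)\le8.5Pd$ and $\|z_{W\setminus U}\|^2\le17\rho^2$. The step is accepted, and $U\cup W$ is covered by $18P$ pieces. Therefore
$$\|z_U-y'\|\le\|n_{U\cup W}\|+\|z_{W\setminus U}\|\le(\sqrt{18}+\sqrt{17})\rho\le9\rho.$$

If $\|e\|\le\rho/8$, this implies (8) for the next step. So the bound $9\rho$ holds up to and including the first step with $\rho<8\|e\|$, or up to the last step if there is none. That iterate has the required error. □

The next lemma shows that the largest sampled entry of a small group controls the energy of that group in all channels at once.

**Lemma 6.4** (*Sampling*). *Let $B$ have at most $d$ vertices. Define*
$$\Pi=\max_{i}\max_{v\in B}(y^i_v)^2,\qquad Z=\max_i\|y^i_B\|^2/\Pi,$$
*with $Z=0$ if $x_B=0$. Then $\mathbb EZ\lesssim1$.*

**Proof.** Normalize $\|x_B\|=1$, and let $0<t\le1/2$. We claim that
$$\Pr(\Pi<t)\le e^{-1/(4t)}.\tag{9}$$
If some $v\in B$ has $x_v^2\ge t$, the probability is zero. Otherwise, the vertices with $x_v^2\ge t/d$ carry energy at least $1/2$. Each of them independently satisfies $2^{h(v)}x_v^2\ge t$ with probability at least $x_v^2/(2t)$. This proves (9), and hence $\mathbb E\,\Pi^{-2}\lesssim1$.

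Put
$$Y=\max_i\sum_{v\in B}\min\{(y^i_v)^2,1\}.$$
Considering the cases $\Pi\le1$ and $\Pi>1$ gives $Z\le Y\max(1,\Pi^{-1})$.

For each $v$, the sequence $(y^i_v)^2$ is a martingale in $i$. Stop it at the first index $i\le J$ with $2^ix_v^2\ge1$, if there is one. The stopped martingale has mean $x_v^2$, is at most $2$, and dominates $\min\{(y^i_v)^2,1\}$. The sum of these independent martingales has mean $1$ and variance at most $2$. Doob's inequality gives $\mathbb EY^2\le12$, and the Cauchy–Schwarz inequality finishes the proof. □

The *exhaustive run* is the version of Algorithm 4.1 in which every vertex is a finalist. It does not use $H$. Its residuals depend on earlier tests made with the same matrices, so concentration for a fixed vector does not apply directly.

**Lemma 6.5** (*Reuse of measurements*). *Let $x\ne0$ and $\eta\ge2^{-N}$. With probability at least $0.99$, the exhaustive run has the following property. Whenever*
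$$\max\{\|w^i_k\|,\|\Psi^iw^i_k\|\}\le\tau_k/100,\tag{10}$$
*every $v\notin\Lambda'_k$ satisfies*
$$|\langle\psi^i_v,r^i_k\rangle-y^i_v|\le(|y^i_v|+\theta_k)/10.\tag{11}$$

**Proof.** Condition on the heights and on $\Phi$. This fixes all $y^i$, $\theta_k$ and $\tau_k$. Fix $(i,k,v)$ and drop the superscript $i$. Define $\xi$ and $\psi^\perp$ by
$$\xi=y_v\psi_v+\tau_k\zeta_k,\qquad \psi_v=\frac{y_v}{y_v^2+\tau_k^2}\,\xi+\psi^\perp.\tag{12}$$
The vector $\psi^\perp$ is centered Gaussian with covariance at most $I_m/m$. It is independent of the collection consisting of $\xi$ and all random vectors other than $\psi_v$ and $\zeta_k$.

Consider an auxiliary exhaustive run that omits the test of $v$ in channel $i$, and halts as soon as $v$ is selected by any other means. In each channel-$i$ residual $r_l$ with $l\le k$ that it computes, $\psi_v$ has coefficient $y_v$ and $\zeta_k$ has coefficient $\tau_k$. Through iteration $k$, this run therefore depends on those two vectors only through $\xi$.

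Let $r^*$ be its residual at iteration $k$, or zero if it has already halted. Then $r^*$ is independent of $\psi^\perp$, so
$$|\langle\psi^\perp,r^*\rangle|\le5\|r^*\|\sqrt{(\ln N)/m}\tag{13}$$
except with probability $2N^{-12}$. There are $O(N^3)$ triples $(i,k,v)$. A union bound and Gaussian concentration show that, with probability at least $0.99$, (13) holds for all triples, and in every channel
$$\|\psi_v\|\le1.01,\qquad |\langle\zeta_k,\zeta_l\rangle-\mathbf 1\{k=l\}|\le0.01\qquad\text{for all }v,k,l.$$

Now suppose that $v\notin\Lambda'_k$ in the exhaustive run. Then $v$ has never passed a test, so the two runs agree and $r_k=r^*$. Moreover, $y_v$ is an entry of $w_k$, so (10) gives $|y_v|\le\tau_k/100$. Since $\sum_{l\ge k}\tau_l\le2\tau_k$, expanding (5) gives
$$\|r_k\|\le2.03\,\tau_k,\qquad |\langle\xi,r_k\rangle-\tau_k^2|\le0.06\,\tau_k^2.$$
In the decomposition (12), the multiple of $\xi$ therefore contributes $y_v$ to $\langle\psi_v,r_k\rangle$, with error at most $|y_v|/10$. By (13), $\psi^\perp$ contributes at most $\theta_k/10$ once $c_3$ is large compared with $c_1^2$. □

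**Theorem 6.6.** *There is an absolute constant $C_0$ with the following property. Let*
$$2\le d\le K\le N,\qquad \Delta^d\le N,\qquad 1\le g\le K/d,\qquad 2^{-N}\le\eta\le1.$$
*For every graph of maximum degree at most $\Delta$ and every fixed $x$, Algorithm 4.1 satisfies (1) with probability at least $0.9$. It uses*
$$M=O\!\left(K\log N\cdot\frac{\log d}{d}\right)$$
*oblivious measurements and $O(K\Delta^d\log d)$ probes.*

**Proof.** Each of the $J+1$ channels has $O(P\log N)$ measurements. The candidate sets are nested and have at most $c_2K(J+1)\Delta^d$ vertices, each of which is probed once. It remains to prove (1).

Assume $x\ne0$. Let $S$ attain $\sigma=\sigma_{K,g}(x)$, and put $\bar\sigma=\sigma+\eta\|x\|$. Partition $S$ into groups $S_1,\dots,S_P$, possibly empty, each contained in a piece. Let $\Pi_j,Z_j$ be the quantities of Lemma 6.4 for $S_j$.

*Step 1: favorable events.* By Markov's inequality and the maximal inequality for nonnegative martingales, with probability at least $0.98$,
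$$\sum_jZ_j\lesssim P,\qquad \max_i\|y^i-y^i_S\|^2\le100\sigma^2.\tag{14}$$

For $\theta>0$, let $S(\theta)$ be the union of the groups with $\Pi_j\ge\theta^2$. Given the heights, there are at most $P+1$ different sets $S(\theta)$. So with probability at least $0.99$, the matrices $\Phi$ and $\Psi^i$ satisfy (7) and preserve, within a factor $2$, the norms of all the vectors $y^i$ and $y^i-y^i_{S(\theta)}$. Assume these events and the event of Lemma 6.5.

We have $2\sqrt d\|x\|\le\theta_0\le8\sqrt d\|x\|$. Let $k^*$ be the largest integer with $P\theta_{k^*}^2\ge\bar\sigma^2$. The choice of $R$ gives $0\le k^*<R$. Define
$$E_k=100\bar\sigma^2+\sum_{j:\ \Pi_j<\theta_{k-1}^2}Z_j\Pi_j.$$
Then $\|y^i-y^i_{S(\theta_{k-1})}\|^2\le E_k$ in every channel. Summing a geometric series for each group and using (14),
$$\sum_{k=1}^{k^*+1}E_k/\theta_k^2\lesssim P.\tag{15}$$

*Step 2: the exhaustive run.* We prove by induction that this run retains all iterations $k\le k^*$ and that
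$$\Lambda_k\supseteq\{v:\ \max_i|y^i_v|\ge\theta_k\}.\tag{16}$$
For $k=0$ the right side is empty, because $|y_v^i|\le\sqrt{2d}\,\|x\|<\theta_0$.

Assume (16) for $k-1$. Every group in $S(\theta_{k-1})$ meets $\Lambda_{k-1}$, so its piece lies in $\mathcal C_k$. Fix a channel and put $y'=y^i_{S(\theta_{k-1})}$. Since $2^{-R}\|\Phi y^i\|\lesssim\eta\|x\|$, Lemma 6.3 gives
$$\|\tilde y^i-y'\|^2\lesssim E_k.\tag{17}$$

Deleting the small entries cannot increase this error outside $S$. On $S$, it changes the vector by at most $\theta_k\sqrt{K/d}$. Hence $\|\hat y^i-y'\|\lesssim\sqrt P\,\theta_k$ by (15). In the decomposition
$$w^i_k=(y^i-y')+(y'-\hat y^i),$$
both terms have norm $O(\sqrt P\,\theta_k)$. The first is one of the vectors from Step 1, and the second is supported on at most $19P$ pieces. Thus $\Psi^i$ enlarges each by a factor of at most $2$, and (10) holds for large $c_1$.

By (11), a vertex outside $\Lambda'_k$ passes if $|y^i_v|\ge\theta_k$ and fails if $|y^i_v|<\theta_k/4$. This proves (16), provided that the iteration is retained.

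To check the size limit, count the selected vertices outside $S$.

- By (17), step (b) adds $O(dE_k/\theta_k^2)$ of them per channel in iteration $k$. By (15), the total so far is $O(dP)=O(K)$ per channel.
- A vertex that has passed in channel $i$ satisfies $|y^i_v|\ge\theta_{k^*}/4$. By (14), at most $1600P$ such vertices lie outside $S$.

Hence $|\Lambda_k|\le c_2K(J+1)$ for large $c_2$, which completes the induction.

*Step 3: the actual run.* The exhaustive run is independent of $H$. With probability at least $0.99$, the decoder of Theorem 6.1 therefore succeeds on all its nonzero vectors $w^i_k$. For $k\le k^*$, every passing vertex satisfies
$$|(w^i_k)_v|=|y^i_v|\ge\theta_k/4\ge\|w^i_k\|/\sqrt s,$$
so it is a finalist. By induction, the actual and exhaustive runs agree through iteration $k^*$.

Later iterations only enlarge the selected set. The final candidate set therefore contains the pieces of all groups in $S(\theta_{k^*})$. Applying Lemma 6.3 in channel $0$, followed by (15),
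$$\|x-\hat x\|^2\lesssim E_{k^*+1}\lesssim P\theta_{k^*+1}^2<\bar\sigma^2.$$
The failure probabilities add up to less than $0.1$. □

### 6.2. Effect of the search depth

The factor $1/d$ in Theorem 6.6 comes from using one seed per piece, and the factor $\log d$ comes from the sampling rates. The next theorem shows that this dependence cannot be improved. Its decoder may use unlimited computation.

**Theorem 6.7.** *For every $C_0\ge1$ and $0<\varepsilon<1$ there is $c>0$ such that the following holds for all large $N$. Let*
$$d\ge2,\qquad K\ge d/c,\qquad K\Delta^{d+2}\le N^{1-\varepsilon},\qquad \eta\le1/(10C_0).$$
*Every $(C_0,\eta)$-accurate oblivious scheme for $g=1$ that makes at most $K\Delta^d$ probes has*
$$M\ge c\,K\log N\cdot\frac{\log d}{d}.$$
*If its matrix has i.i.d. centered Gaussian entries, then $M\ge cK\log N$.*

*Both conclusions hold even if $G$ is promised to be a tree, its root is given, and the sets in Definition 3.1 must contain the root.*

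**Proof.** Constants in this proof may depend on $C_0$ and $\varepsilon$. Replace $A$ by a matrix whose rows form an orthonormal basis of its row space. This preserves the information in the measurements. The columns $A_\ell$ now satisfy
$$\sum_{\ell=1}^N\|A_\ell\|^2\le M.\tag{18}$$
We show that many columns must be large at each of about $\log d$ scales.

*Step 1: the tree.* Put $q=\Delta-1$, and let $D$ be the least integer $D\ge d$ with
$$q^D\ge1000D\Delta^{d+1}.$$
Since $q^2\ge\Delta$, we have $D=O(d)$. Minimality gives $q^D=O(D\Delta^{d+2})$. Let $p=\lfloor K/(4D)\rfloor$. For small $c$ we have $p\ge1$, and hence $K\le8pD$.

Start with a binary tree that has $p$ leaves and $2p-1$ vertices. Make each leaf the root of a complete $q$-ary tree of depth $D$. From each of the $pq^D$ resulting leaves, hang a path of $D$ vertices, called a *slot*. This uses $O(KD\Delta^{d+2})$ vertices, which is at most $N$ for large $N$. Attach the remaining vertices as a path at the root.

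Call the vertices of this fixed tree *positions*. Obtain $G$ by assigning the labels $1,\dots,N$ to the positions through a uniformly random bijection $\pi$.

*Step 2: the signal.* Fix a power of two $r\le D$. Choose $p$ distinct slots at random, and call the first $r$ positions of each chosen slot a *cluster*. All clusters lie in a rooted subtree with at most $2p+2pD\le K$ vertices.

Let $x^\circ$ equal $a>0$ on the labels of the clusters and zero elsewhere, where
$$pra^2=B^2N,\qquad B=20(C_0+2).$$
Set $x=x^\circ+z$ with $z\sim\mathcal N(0,I_N)$. With probability $1-o(1)$ we have $\|z\|\le2\sqrt N$. If (1) also holds, then $\|\hat x-x^\circ\|\le B\sqrt N/4$. So at most $pr/4$ entries of $\hat x$ differ from those of $x^\circ$ by $a/2$ or more.

It follows that $\{v:\hat x_v>a/2\}$ has at most $K$ elements and meets at least three quarters of the clusters. Let the decoder finish by probing the $K$ largest entries of $\hat x$. Say that it *touches* a cluster if it probes a vertex of that cluster or receives one as a neighbor. The expected fraction of clusters touched is then at least $0.49$.

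*Step 3: touching a cluster requires a large column.* Strengthen the decoder by telling it the position of every label it encounters. Its probes can then be simulated by at most
$$Q=2K\Delta^{d+1}$$
evaluations of $\pi$ or $\pi^{-1}$, each revealing one position–label pair.

Call a label $\ell$ *heavy* if $a^2\|A_\ell\|^2>(\varepsilon/2)\ln N$. Equivalently,
$$\|A_\ell\|^2>r\beta,\qquad \beta=\frac{\varepsilon p\ln N}{2B^2N}.\tag{19}$$
Let $f_r$ be the fraction of heavy labels. A given cluster contains a heavy label with probability at most $\mathbb E\min(1,rf_r)$, because $\pi$ is independent of $A$.

Fix one cluster. Condition on $A$, the decoder's coins, and the slots and labels of the other clusters. Generate the following three objects independently and uniformly, subject to this conditioning:

- the slot of the fixed cluster, with cluster positions $u_1,\dots,u_r$;
- its distinct labels $\ell_1,\dots,\ell_r$;
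- a bijection $\pi_0$ from positions to labels.

Starting from $\pi_0$, make $r$ successive swaps that place $\ell_j$ at $u_j$. The result has the correct conditional distribution of $\pi$. A pair of $\pi_0$ involving neither a position $u_j$ nor a label $\ell_j$ is unchanged by these swaps.

Run the decoder on the same measurements, with $\pi_0$ in place of $\pi$. The two runs agree until the new run reveals some $u_j$ or some $\ell_j$. If it never does, the original run does not touch the cluster.

The new run is independent of the cluster's slot, since the measurements depend only on labels and noise. It therefore reveals a position $u_j$ with probability at most
$$\frac{Q}{pq^D-p}\le\frac{32D\Delta^{d+1}}{q^D}\le0.032.\tag{20}$$

Next fix $j$, and condition on everything except $\ell_j$ and $z$. The measurements are $b_0+aA_{\ell_j}$, where $b_0$ is Gaussian with identity covariance and is independent of $\ell_j$. Let $\mathcal L(b)$ be the set of at most $Q$ labels that the new run reveals on input $b$.

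The likelihood ratio of a Gaussian shift by $aA_\ell$ has second moment $e^{a^2\|A_\ell\|^2}$. For a label $\ell$ that is not heavy, the Cauchy–Schwarz inequality gives
$$\Pr\big(\ell\in\mathcal L(b_0+aA_\ell)\big)\le N^{\varepsilon/4}\Pr\big(\ell\in\mathcal L(b_0)\big)^{1/2}.$$
The label $\ell_j$ is uniform over at least $N/2$ values, and $\sum_\ell\Pr(\ell\in\mathcal L(b_0))\le Q$. Thus $\ell_j$ is both revealed and not heavy with probability at most
$$N^{\varepsilon/4}\sqrt{2Q/N}\le2N^{-\varepsilon/4}.$$
Summing over $j\le r=O(\log N)$ gives $o(1)$. Together with (20) and Step 2, this proves
$$\mathbb E\min(1,rf_r)\ge0.4\qquad\text{for every power of two }r\le D.\tag{21}$$

*Step 4: summing over scales.* The distribution of $A$ and the number $\beta$ are the same for all $r$. For each column, the sum of $r\beta$ over the powers of two at which it is heavy is at most $2\|A_\ell\|^2$. By (18) and (21),
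$$M\ge\frac{N\beta}{2}\sum_r r\,\mathbb Ef_r\ge0.2\,N\beta\log_2D\gtrsim\frac Kd\log N\log d.$$

For the Gaussian case, take $r>D/2$ in (21). With probability at least $0.4$, some column satisfies
$$\|A_\ell\|^2>r\beta\gtrsim(K\log N)/N.$$
A Gaussian matrix has a uniformly random row space, so with probability $1-o(1)$ all its orthonormalized columns satisfy $\|A_\ell\|^2\lesssim(M+\log N)/N$. Hence $M+\log N\gtrsim K\log N$. Since $K\ge d/c$, the second conclusion follows for small $c$. □

### 6.3. Computational complexity analysis

Every candidate set has $n=O(K\Delta^d\log d)$ vertices. One step of Fit costs $O(mn+n^2\log n)$ operations. Each call has at most $R+1$ steps, and there are $O(RJ)$ calls. Computing the residuals, decoding the finalists and testing them costs $K^2\log^{O(1)}(N/\eta)$ operations in total. The running time of Algorithm 4.1 is therefore
$$K^2\Delta^{2d}\log^{O(1)}(N/\eta).\tag{22}$$

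**Corollary 6.8.** *Fix $\Delta\ge3$, $0<\varepsilon<1$ and a sufficiently large $C_0$. Take $g=1$ and $\eta=1/N$. There is a constant $C$ such that, for large $N$ and $K\ge C\log N$, the least number of measurements of a $(C_0,\eta)$-accurate oblivious scheme is as follows.*

*(i) With $K\Delta^d$ probes, where $d\ge2$ and $K\Delta^d\le N^{1-\varepsilon}$, it is*
$$\Theta\!\left(K\log N\cdot\frac{\log d}{d}\right).$$

*(ii) With decoding time $T$, where $K^3\log^CN\le T\le N^{1-\varepsilon}$, it is*
$$\Theta\!\left(K\log N\cdot\frac{\log\log T}{\log T}\right).$$

**Proof.** The lower bound in (i) is Theorem 6.7 with $\varepsilon/2$. For $d$ above an absolute constant, Theorem 6.6 with depth $\lceil d/2\rceil$ respects the probe budget and gives the upper bound. For smaller $d$, use [5], which makes no probes.

In (ii), a decoder running in time $T$ makes at most $T$ probes. Apply Theorem 6.7 with $\varepsilon/2$ and $d=\lceil\log_\Delta(T/K)\rceil=\Theta(\log T)$. For the upper bound, take $d=\lfloor(\log_\Delta T)/8\rfloor$ in Theorem 6.6. The running time (22) is then at most $T$ when $C$ is large. □

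**Table 1.** Measurements and probes under the assumptions of Corollary 6.8. The exponent $\gamma>0$ is fixed, with $KN^\gamma\le N^{1-\varepsilon}$.

| Method | Probes | Measurements |
|---|---|---|
| Unstructured recovery [5] | $0$ | $O(K\log N)$ |
| Gaussian matrix, any decoder | $KN^\gamma$ | $\Omega(K\log N)$ |
| Best oblivious scheme | $K\Delta^d$ | $\Theta(K\log N\,(\log d)/d)$ |
| Best oblivious scheme | $KN^\gamma$ | $\Theta(K\log\log N)$ |
| Recovery using the whole graph [4] | $N$ | $O(K)$ |

## 7. Discussion

The upper and lower bounds describe the same design. By (19) and (21), a matrix suited to local search must give about a $1/r$ fraction of its columns $r$ times a base energy, for every dyadic $r\le d$. The heights in (3) produce this profile. A Gaussian matrix gives all columns nearly equal energy, so it must supply the largest of these energies to every column.

The lower bound relies on two assumptions. First, the matrix is independent of the network, so the theorem does not cover matrices designed for one known tree. Second, supports may contain long runs of insignificant entries. This is allowed in [3,4], but is excluded by the strict connectivity and decay properties in Definition 3.1 of [1]. Theorem 6.7 therefore measures the cost of robustness to such gaps, which is the role that [1] assigns to $d$.

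The upper bound holds for each fixed signal, rather than for all signals with one matrix. It allows an arbitrary approximation error in $x$, but noise added after measurement is not analyzed. Its running time is quadratic in $K$, which is why the time trade-off in Corollary 6.8 has a narrower range than the probe trade-off. The constants have not been optimized, and no experiments are reported.

## 8. Concluding remarks

For oblivious measurements and in the ranges stated above, a search of depth $d$ reduces the number of measurements by a factor of order exactly $d/\log d$. Seeded tree pursuit attains this factor on every bounded-degree network, and it cannot be improved even on trees. Whether the same number of measurements can be decoded in time nearly linear in the probe budget is left open.

## References

[1] H.Q. Bui, C.N.H. La, M.N. Do, A fast tree-based algorithm for Compressed Sensing with sparse-tree prior, Signal Process. 108 (2015) 628–641.

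[2] C. La, M.N. Do, Signal reconstruction using sparse tree representation, in: Proc. SPIE Wavelets XI, 2005.

[3] R. Baraniuk, V. Cevher, M. Duarte, C. Hegde, Model-based compressive sensing, IEEE Trans. Inf. Theory 56 (4) (2010) 1982–2001.

[4] C. Hegde, P. Indyk, L. Schmidt, A nearly-linear time framework for graph-structured sparsity, in: Proc. ICML, 2015.

[5] A.C. Gilbert, Y. Li, E. Porat, M.J. Strauss, Approximate sparse recovery: optimizing time and measurements, SIAM J. Comput. 41 (2) (2012) 436–453.

[6] E. Price, D.P. Woodruff, $(1+\epsilon)$-approximate sparse recovery, in: Proc. FOCS, 2011.

[7] K.G. Larsen, J. Nelson, H.L. Nguyen, M. Thorup, Heavy hitters via cluster-preserving clustering, in: Proc. FOCS, 2016.

[8] P. Indyk, E. Price, K-median clustering, model-based compressive sensing, and sparse recovery for earth mover distance, in: Proc. STOC, 2011.

[9] V. Cevher, M. Kapralov, J. Scarlett, A. Zandieh, An adaptive sublinear-time block sparse Fourier transform, in: Proc. STOC, 2017.

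[10] P. Indyk, D.P. Woodruff, Optimal approximations of the frequency moments of data streams, in: Proc. STOC, 2005.

[11] A. Andoni, R. Krauthgamer, K. Onak, Streaming algorithms via precision sampling, in: Proc. FOCS, 2011.

[12] J. Tropp, A. Gilbert, Signal recovery from random measurements via Orthogonal Matching Pursuit, IEEE Trans. Inf. Theory 53 (12) (2007) 4655–4666.

[13] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth, The reusable holdout: preserving validity in adaptive data analysis, Science 349 (2015) 636–638.

[14] M.X. Goemans, D.P. Williamson, A general approximation technique for constrained forest problems, SIAM J. Comput. 24 (2) (1995) 296–317.

[15] A. Archer, M. Bateni, M. Hajiaghayi, H. Karloff, Improved approximation algorithms for prize-collecting Steiner tree and TSP, SIAM J. Comput. 40 (2) (2011) 309–332.

[16] J. Huang, T. Zhang, D. Metaxas, Learning with structured sparsity, J. Mach. Learn. Res. 12 (2011) 3371–3412.

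[17] R. Jayaram, D.P. Woodruff, Perfect $L_p$ sampling in a data stream, in: Proc. FOCS, 2018.
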